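# A SHORT PROOF OF MASON'S THEOREM ON THE WEIGHTED EMPIRICAL QUANTILE PROCESS IN $L^2(0,1)$

Claude

*Autonomous unpublished manuscript*

Mason (1984) gave conditions under which the weighted empirical quantile process, centered at its mean, converges weakly in $L^2(0,1)$ to a weighted Brownian bridge. His theorem is derived here from Fatou's lemma, an elementary covariance inequality and the multivariate central limit theorem. We assume that the density quantile function is continuous, that the weight is nonnegative and almost everywhere continuous, that the order statistics involved have finite variances, and that the expected squared norm of the process tends to that of the limit, which is finite. The process is then equivalent in mean square to a normalized sum of independent random functions. Two of the original hypotheses are not needed.

*Key words and phrases.* Quantile process, weak convergence, order statistics, covariance inequality.

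## 1. Introduction.

Consider independent observations $X_1,X_2,\dots$ from a distribution function $F$ with quantile function $Q(u)=\inf\{x:F(x)\ge u\}$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the first $n$ of them in increasing order, and put $Q_n(u)=X_{[nu]+1,n}$ for $0<u<1$, where $[x]$ is the integer part of $x$. We keep the lettering of Mason (1984) for the assumptions, the first two of which are:

(A) $F$ has a density $f$, and $f(Q(u))$ is continuous on $(0,1)$. We put $h(u)=1/f(Q(u))$.

(B) For some positive integers $k_1,k_2$ and all large $n$, $EX_{i,n}^2<\infty$ whenever $k_1\le i\le n+1-k_2$.

Given a measurable real weight $w$ on $(0,1)$, let $I_n=((k_1-1)/n,\,(n-k_2+1)/n)$. For $u\in I_n$ define

$$w_n(u)=w\Big(\frac{[nu]+1}{n+1}\Big),\qquad p_n^w(u)=n^{1/2}w_n(u)\big(Q_n(u)-EQ_n(u)\big),$$

and let both functions vanish off $I_n$. The inner product and norm of $L^2(0,1)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, weak convergence in that space is written $\Rightarrow$, and $B$ is a Brownian bridge. The main result of Mason (1984), his Theorem 1, states that $p_n^w\Rightarrow whB$ provided that $w\ge0$ and that (A), (B) and the following conditions hold.

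(C) $T:=\int_0^1u(1-u)w^2(u)h^2(u)\,du<\infty$. (This is $E\|whB\|^2$, the trace of the limiting covariance.)

(D) $w$ is continuous almost everywhere, and bounded on compact subsets of $(0,1)$.

(E) $E\|p_n^w\|^2\to T$.

(F) $E\langle 1,p_n^w\rangle^2\to E\langle 1,whB\rangle^2$.

Mason's proof rests on a limit theorem for linear combinations of order statistics, adapted from another of his papers. He applies it to $\langle g,p_n^w\rangle$ for polynomials $g$, extends the result to every $g\in L^2(0,1)$, and then verifies a tightness criterion. Another possible route is through the theorems of Grinblat (1976) and Cremers and Kadelka (1986), which obtain weak convergence in $L^p$ from convergence of finite dimensional distributions and of moments of the norm. To use them here one must also supply the joint asymptotic normality of sample quantiles and show that $n^{1/2}(EQ_n(u)-Q(u))\to0$. For the process centered at $Q$, see del Barrio, Giné and Utzet (2005) on weighted $L^2$ functionals, and Beare and Kaji (2026) on convergence in $L^1(0,1)$.

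We instead compare $p_n^w$ directly with the linear term $\ell_n^w$ of the Bahadur (1966) representation and expand $E\|p_n^w-\ell_n^w\|^2$. One square term equals $T$, and the other tends to $T$ by (E). Hence only a *lower* bound on the cross term is needed. Order statistics are monotone functions of the sample, so the cross term is the integral of a nonnegative function, and Fatou's lemma gives the bound. No limit theorem for linear combinations of order statistics, asymptotic normality of quantiles, bias estimate or special construction is used. Neither (F) nor the boundedness in (D) is required.

Mean square comparison with a sum of independent variables is the method of Hájek (1968), which Stigler (1969, 1974) applied to linear combinations of order statistics. Stigler's work is the closest in method to ours. The covariance inequality of Section 3 is a variant of his formula for the projection of one order statistic, and it starts from Hoeffding's covariance identity (see Lehmann, 1966). What we add is the observation that its positivity, together with (E), makes all tail estimates unnecessary.

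## 2. Weak convergence of $p_n^w$ to $whB$ in $L^2(0,1)$.

Under (A) the variables $U_i=F(X_i)$ are independent and uniform on $(0,1)$, and their order statistics satisfy $X_{k,n}=Q(U_{k,n})$ almost surely. Also,

$$h=Q'<\infty\quad\text{almost everywhere}.\tag{1}$$

Indeed, the monotone function $Q$ is differentiable almost everywhere, and $F'=f$ off a Lebesgue null set, which $Q(U_1)$ avoids almost surely. So (1) follows by differentiating $F(Q(u))=u$.

Set

$$S_n(u)=\sum_{i=1}^n\big(u-1\{U_i\le u\}\big),\qquad \ell_n^w(u)=n^{-1/2}w(u)h(u)S_n(u),\qquad \varphi_u(x)=x\wedge u-xu .$$

Then $ES_n(u)=0$ and $ES_n(u)S_n(v)=n\varphi_u(v)$. Thus $\ell_n^w$ has the same covariance as $whB$ for every $n$, and in particular $E\|\ell_n^w\|^2=T$.

**THEOREM 1.** *Assume* (A), (B) *and* (C), *and let $w\ge0$ be continuous almost everywhere. Then* (E) *holds if and only if*

$$E\|p_n^w-\ell_n^w\|^2\to0,\tag{2}$$

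*and in that case $p_n^w\Rightarrow whB$.*

**PROOF.** We drop the superscript $w$. Since $E\|\ell_n\|^2=T$, the triangle inequality shows that (2) implies (E). Assume (E) from now on, and take $n$ large enough for (B) to apply.

Fix $u$ with $h(u)<\infty$, and write $k=[nu]+1$. The centering constant $EQ_n(u)$ contributes nothing to $Ep_n(u)\ell_n(u)$, because $ES_n(u)=0$. Hence (1) and Proposition 1 of Section 3 give

$$\begin{aligned}Ep_n(u)\ell_n(u)&=w_n(u)w(u)h(u)\,E\big[Q(U_{k,n})S_n(u)\big]\\&\ge E\big[w_n(u)w(u)h(u)\,\varphi_u(U_{k,n})h(U_{k,n})\big],\end{aligned}\tag{3}$$

all terms being read as zero when $u\notin I_n$.

The variable in the last bracket is nonnegative. Since $k/n\to u$, the strong law of large numbers gives $U_{k,n}\to u$ almost surely. Moreover $h$ is continuous at $u$, and $w_n(u)\to w(u)$ if $w$ is continuous at $u$. So for almost every $u$ this variable converges almost surely to $u(1-u)w^2(u)h^2(u)$. Integrating (3) over $u$ and applying Fatou's lemma, we obtain

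$$\liminf_{n\to\infty}E\langle p_n,\ell_n\rangle\ge T.$$

(Fubini's theorem applies because $E\|p_n\|^2$ and $E\|\ell_n\|^2$ are finite.) Therefore

$$\limsup_{n\to\infty}E\|p_n-\ell_n\|^2=\limsup_{n\to\infty}\big(E\|p_n\|^2+T-2E\langle p_n,\ell_n\rangle\big)\le T+T-2T=0,$$

which is (2).

By (2), it remains only to show that $\ell_n\Rightarrow Z:=whB$. This is the classical central limit theorem for independent, identically distributed, square integrable elements of a Hilbert space, and we recall its proof. Let $\pi_m$ be the projection onto the span of the first $m$ vectors of an orthonormal basis. The multivariate central limit theorem gives $\pi_m\ell_n\Rightarrow\pi_mZ$ for each $m$. Since $\ell_n$ and $Z$ have the same covariance,

$$\sup_nE\|\ell_n-\pi_m\ell_n\|^2=E\|Z-\pi_mZ\|^2\to0\quad\text{as }m\to\infty .$$

These two facts imply $E\psi(\ell_n)\to E\psi(Z)$ for every bounded Lipschitz function $\psi$ on $L^2(0,1)$, that is, $\ell_n\Rightarrow Z$. □

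Theorem 1 contains Mason's theorem. His condition (F), and the limit theorem for linear combinations of order statistics from which he starts (his Lemma 2), now appear as consequences.

**COROLLARY 1.** *Under the assumptions of Theorem* 1 *and* (E), *for each $g\in L^2(0,1)$,*

$$\langle g,p_n^w\rangle\to_d\langle g,whB\rangle\quad\text{and}\quad E\langle g,p_n^w\rangle^2\to E\langle g,whB\rangle^2 .$$

*In particular* (F) *holds.*

**PROOF.** The first assertion follows from the continuous mapping theorem. For the second, $E\langle g,\ell_n^w\rangle^2=E\langle g,whB\rangle^2$ for all $n$, while $E\langle g,p_n^w-\ell_n^w\rangle^2\le\|g\|^2E\|p_n^w-\ell_n^w\|^2\to0$. □

**REMARK 1.** The assumption $w\ge0$ can be removed from Theorem 1. Write $w_n=s_n|w_n|$ with $s_n=\pm1$, so that $p_n^w=s_np_n^{|w|}$. Conditions (C) and (E) are the same for $w$ and $|w|$, and

$$\|p_n^w-\ell_n^w\|\le\|p_n^{|w|}-\ell_n^{|w|}\|+n^{-1/2}\|(s_n|w|-w)hS_n\| .$$

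Under (E), the first term tends to zero in mean square by Theorem 1. The second has mean square $\int_0^1(s_n|w|-w)^2h^2\,u(1-u)\,du$. This tends to zero by (C) and dominated convergence, since $s_n|w|\to w$ almost everywhere. Thus (2) holds, and the rest of the proof does not use the sign of $w$.

**REMARK 2.** Mason goes on to verify (E) under power bounds on $h$ and an integrability condition on a majorant of $w$, and to pass to two processes centered at values of $Q$ (his Corollary 3 and Theorems 2 and 3). Those deductions use separate moment bounds for order statistics and are not reproved here.

Condition (E) cannot simply be omitted.

**EXAMPLE 1.** Let $F$ be uniform on $(0,1)$ and $k_1=k_2=1$. Put $w(1/m)=m^2$ for $m=2,3,\dots$ and $w=1$ elsewhere. Then (A) through (D) hold. Integrating over $(0,1/n)$ alone gives

$$\|p_n^w\|\ge(n+1)\,\big|(n+1)U_{1,n}-1\big| .$$

The right side tends to infinity in probability, because $(n+1)U_{1,n}$ has an exponential limit law. Hence $p_n^w$ has no weak limit.

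## 3. A covariance inequality for transformed uniform order statistics.

We now prove the inequality used in (3). It holds for each fixed $n$ and does not depend on Theorem 1. The notation $U_{k,n}$, $S_n$ and $\varphi_u$ is that of Section 2.

**PROPOSITION 1.** *Let $Q$ be a nondecreasing real function on $(0,1)$, with almost everywhere derivative $Q'$. If $1\le k\le n$ and $E|Q(U_{k,n})|<\infty$, then for every $0<u<1$*

$$E\big[Q(U_{k,n})S_n(u)\big]\ge E\big[\varphi_u(U_{k,n})Q'(U_{k,n})\big].$$

**PROOF.** If $G$ is nondecreasing and integrable on $(0,1)$, then

$$\int_0^1G(s)\big(u-1\{s\le u\}\big)\,ds=\int_0^u\!\!\int_u^1\big(G(t)-G(s)\big)\,dt\,ds\ge\int_0^1\varphi_u(x)G'(x)\,dx.\tag{4}$$

The inequality holds because $G(t)-G(s)\ge\int_s^tG'(x)\,dx$, and because the pairs $(s,t)$ with $s<x\wedge u$ and $t>x\vee u$ fill a rectangle of area $\varphi_u(x)$.

Fix $i$, condition on the $U_j$ with $j\ne i$, and let $G(s)$ be the value of $Q(U_{k,n})$ when $U_i=s$. This function is nondecreasing, and by Fubini's theorem it is almost surely integrable. It equals $Q(s)$ on the interval of those $s$ for which $U_i$ has rank $k$, and it is constant on either side of that interval. Applying (4) and taking expectations gives

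$$E\big[Q(U_{k,n})\big(u-1\{U_i\le u\}\big)\big]\ge E\big[\varphi_u(U_{k,n})Q'(U_{k,n})\,1\{U_i=U_{k,n}\}\big].$$

Almost surely exactly one index $i$ has $U_i=U_{k,n}$, so summing over $i$ completes the proof. □
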